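# Quantum Proximal Average Iterations for Tensor Completion with Arbitrary Overlapped Unfoldings

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapped regularizers complete a tensor by penalizing the singular values of several of its unfoldings. The observations may form a short list, but the number of variables is exponential in the tensor order. In this paper, we show that a quantum computer can run the proximal average algorithm on any family of unfoldings, even when both sides of each unfolding are exponentially large. For nuclear norms with at least inverse-polynomial weights, it estimates any entry of an $\varepsilon$-solution in time polynomial in the input length and $1/\varepsilon$. Here, an $\varepsilon$-solution is an $\varepsilon$-feasible, $\varepsilon$-optimal point of the usual split formulation. For nonconvex penalties with smoothed proximal steps, the time is polynomial in the number of iterations, the smoothness bound, and the sensitivity of the trajectory to complex perturbations. We also show that the convex problem is BQP-complete. Hardness holds even when the observations have a unique completion of least total rank, which the convex program recovers exactly.

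## 1. Introduction

A tensor records how several indices interact, and usually only a few of its entries are observed. Tensor completion predicts the others by assuming that certain unfoldings have low rank. The overlapped nuclear norm penalizes the single-mode unfoldings (Tomioka et al., 2010; Liu et al., 2013). Later models group several modes on each side, since balanced unfoldings can need fewer observations (Mu et al., 2014; Bengua et al., 2017).

These models are expensive because they optimize over the whole tensor. Yao et al. (2019) introduced nonconvex overlapped penalties and solved them with the proximal average (PA) algorithm. Their solver, NORT, keeps each iterate in a "sparse plus low-rank" form. However, the stored factors are as long as the sides of the unfoldings, so the cost is still exponential in the order. This raises the question of whether the cost can be polynomial in the size of the observations.

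Quantum amplitudes can hold an exponentially large tensor, but a proximal step is nonlinear. The standard way to perform a nonlinear step consumes several copies of one iterate to make a single copy of the next. The cost is then exponential in the number of iterations (Leyton & Osborne, 2008; Rebentrost et al., 2019).

In this paper, we avoid this growth by (i) storing the iterate as the mean field of polynomially many bosons, (ii) shrinking singular values with an interferometer whose phases come from the symmetric group, and (iii) showing that quantum fluctuations propagate like small errors in the classical iteration. The results are as follows.

- For smooth shrinkage maps, convex or not, entries of the $T$th PA iterate can be estimated in time polynomial in the input length, $T$, the inverse accuracy, the smoothness bound and the sensitivity (Theorem 3.5).
- For nuclear norms with weights at least $\varepsilon$, no smoothness or sensitivity assumption is needed. Entries of an $\varepsilon$-solution, in the split sense of Definition 2, can be estimated in quantum polynomial time for every family of unfoldings (Theorem 3.6).
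- This problem is BQP-complete, so it has a classical polynomial-time solver if and only if PromiseBPP = PromiseBQP (Theorem 4.1 and Corollary 4.2).

**Notation.** Tensors have size $I_1\times\dots\times I_M$, and $I_\times=\prod_d I_d$. Data and iterates are real, and $\mathcal H$ is the space of complex tensors of this size. We are given sets of modes $S_1,\dots,S_D$. The unfolding $X_{\langle j\rangle}$ has its rows indexed by the modes in $S_j$, and $[\cdot]^{\langle j\rangle}$ is the inverse folding. The Frobenius or Hilbert norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and the nuclear norm is $\|\cdot\|_*$. The $m$ observed entries $O_\omega$, $\omega\in\Omega$, are listed as rational numbers, scaled so that $\|P_\Omega O\|\le1$.

## 2. Related Works

### 2.1 Overlapped Low-Rank Tensor Learning

We consider the model of Yao et al. (2019) with general unfoldings:

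$$\min_X\ F(X)=f(X)+\sum_{j=1}^D\frac{\lambda_j}{D}\,\phi(X_{\langle j\rangle}),\qquad f(X)=\tfrac12\|P_\Omega(X-O)\|^2. \tag{1}$$

Here, $\phi=\sum_i\kappa(\sigma_i)$ with $\kappa$ concave, nondecreasing and $\kappa(0)=0$. The choice $\kappa(\sigma)=\sigma$ gives the nuclear norm. With $X_0=0$ and stepsize $\eta\in(0,1]$, the PA algorithm (Yu, 2013) generates

$$Z_t=X_t-\eta P_\Omega(X_t-O),\qquad X_{t+1}=\frac1D\sum_{j=1}^D\big[\operatorname{prox}_{\eta\lambda_j\phi}\big((Z_t)_{\langle j\rangle}\big)\big]^{\langle j\rangle}. \tag{2}$$

Each proximal step keeps the singular vectors and shrinks the singular values (Lu et al., 2016). Thus $\|X_{t+1}\|\le\|Z_t\|$. Convexity of the square gives $\|Z_t\|^2\le\|X_t\|^2+\eta$. Hence all tensors in the first $T$ iterations have norm at most $R=\sqrt T$.

NORT stores factors with $I_\times/I_d$ rows, as does its extension to higher orders (Yao et al., 2022). When the sets $S_j$ form a hierarchy, thresholding and reweighting can be done in tree tensor formats (Bachmayr & Schneider, 2017; Krämer, 2021). We assume no such structure.

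### 2.2 Quantum Algorithms

Kerenidis & Prakash (2017) use a single singular value truncation for matrix recommendation, and Tang (2019) gave a classical counterpart. Singular value transformation (Gilyén et al., 2019) performs one shrinkage step, but nesting it multiplies the costs. For planted tensor problems, quartic speedups are known (Hastings, 2020; Fontana et al., 2025).

Carleman linearization handles nonlinear dynamics when dissipation dominates the nonlinearity (Liu et al., 2021). No such domination is available in (2). The closest idea to ours is that of Lloyd et al. (2020), who propose simulating nonlinear equations by the mean field of many interacting copies. We use a different interaction, whose effect can be written exactly, and prove error bounds free of the tensor dimensions.

### 2.3 Bosonic Registers

A *register* is the Fock space $\bigoplus_n\mathrm{Sym}^n(\mathcal H)$, where $n$ counts particles. It has an annihilation operator $a_x$ for each tensor index $x$, with $[a_x,a_y]=0$ and $[a_x,a_y^\dagger]=\delta_{xy}$. We write $a$ for the column $(a_x)$, so that $a\Psi=\sum_xe_x\otimes a_x\Psi$, and $a^\dagger$ for the column $(a_x^\dagger)$. On $n$ particles, $a$ is $\sqrt n$ times the inclusion $\mathrm{Sym}^n\subset\mathcal H\otimes\mathrm{Sym}^{n-1}$.

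We use two standard unitary gates. A *displacement* adds a constant vector to $a$. A *beam splitter* applies an orthogonal matrix to the annihilators of several registers.

Given a scale $N$ and a tensor $X$, let $b=a-\sqrt N X$ and $\mathcal N=\sum_xb_x^\dagger b_x$. A vector has *at most $L$ excitations about $X$* if it lies in the spectral subspace $\mathcal N\le L$. The commutation relations give, for every matrix $B$,

$$\|b\Psi\|^2=\langle\Psi,\mathcal N\Psi\rangle,\qquad \|Bb^\dagger\Psi\|^2\le\|B\|^2\big(\|b\Psi\|^2+\|\Psi\|^2\big). \tag{3}$$

A real-linear map has the form $J\delta=A\delta+B\bar\delta$. We call $A$ and $B$ its linear and antilinear parts, and write $J(b)=Ab+Bb^\dagger$.

Vectors may be entangled with other registers. All vectors below have finite moments of the particle number, so the unbounded operators are defined on them.

## 3. Quantum Low-Rank Tensor Completion

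Since a proximal step shrinks singular values, its shrinkage factor can be written as a cosine. We first allow any maps of the following form in place of the proximal steps in (2).

**Assumption 1.** The $j$th map sends each singular value $\sigma$ to $\sigma\cos\theta_j(\sigma^2)$. The function $\theta_j\in C^3(\mathbb R)$ and its first three derivatives are bounded by $\beta\ge1$. It can be evaluated in time polynomial in the input length, $\beta$ and the inverse accuracy.

Thresholding rules with corners or jumps have to be smoothed to meet this assumption. For the nuclear norm, Section 3.3.2 removes this requirement.

The $j$th map is $Z\mapsto\cos\theta_j(ZZ^*)\,Z$, which is also defined on complex matrices. Let $J_t$ be the real-linear derivative on $\mathcal H$ of the map $X_t\mapsto X_{t+1}$, evaluated along the trajectory.

**Definition 1.** Let $J_{t,s}=J_{t-1}\cdots J_s$ and $J_{s,s}=I$. The *sensitivity* of the trajectory is $\max_{0\le s\le t\le T}\|J_{t,s}\|_{\rm op}$.

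Let $K$ be a given upper bound on the sensitivity. In the sequel, $\mathsf p$ denotes a quantity bounded by a fixed polynomial in $D,T,\beta,K$, and may change from line to line. **It never depends on $N$, $L$ or the tensor dimensions.**

We multiply each $\theta_j$ by a smooth cutoff that equals one on $[-1,T+1]$ and zero outside $[-2,T+2]$. This changes neither the iterates nor the maps $J_t$.

### 3.1 Copy-free Proximal Iterations

We keep one main register with few excitations about $X_t$, at a scale $N$ that is the same for all $t$.

#### 3.1.1 The Sparse Part

For each $\omega\in\Omega$, mix $a_\omega$ with a fresh vacuum register at transmission amplitude $1-\eta$. Then displace it by $\eta\sqrt N O_\omega$. Up to annihilators of the fresh register, $a$ becomes

$$(I-\eta P_\Omega)a+\eta\sqrt NP_\Omega O,$$

which is the gradient step in (2).

#### 3.1.2 The Low-Rank Part

Fix an unfolding, and write indices as pairs $(r,c)$ of a row and a column. On $\mathcal H^{\otimes n}$, let $(i\,k)$ swap the row labels of particles $i$ and $k$, and let

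$$C_k=\sum_{i<k}(i\,k).$$

These are the Jucys–Murphy elements. They commute, their eigenvalues are integers in $(-n,n)$, and every symmetric polynomial in them is central in the group algebra (Jucys, 1974; Murphy, 1981). The use of permutations to access the spectrum of a state goes back to Keyl & Werner (2001) and Lloyd et al. (2014).

Let $N'=N/(2D)$ and $u=e^{\pm i\theta_j}$. Define the *phase gate* on $n$ particles by

$$V_u=\prod_{k=1}^n u(C_k/N').$$

**Proposition 3.1.** $V_u$ is a unitary on the register, and $V_u^\dagger aV_u=u(\Gamma)a$, where

$$\Gamma=\frac1{N'}\sum_{r,r',c}|r\rangle\langle r'|\otimes a^\dagger_{r'c}a_{rc}$$

and $|r\rangle\langle r'|$ acts on the row label of the external factor $\mathcal H$.

Replacing $a$ by $\sqrt{N'}Z$ turns $\Gamma$ into the Gram matrix $ZZ^*$. Averaging the two signs of the phase then gives $\cos\theta_j(ZZ^*)Z$. A single interferometer averages over both the signs and the unfoldings, as shown in Algorithm 1.

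> **Algorithm 1. Quantum Proximal Average (QPA).**
>
> 1. Initialize the main register to the vacuum.
> 2. For $t=0,\dots,T-1$:
>    - Perform the gradient step of Section 3.1.1.
>    - Add $2D-1$ vacuum registers. Apply a beam splitter that sends the main register into each of $2D$ beams $(j,\pm)$ with amplitude $1/\sqrt{2D}$.
>    - On beam $(j,\pm)$, apply the phase gate for unfolding $j$ with $u=e^{\pm i\theta_j}$.
>    - Undo the beam splitter and set the added registers aside.
> 3. To read entry $x$, displace $a_x$ by $\sqrt N(R+1)$ and measure $n_x=a_x^\dagger a_x$. Output $\sqrt{n_x/N}-(R+1)$.

#### 3.1.3 Complexities

Although there are $I_\times$ indices, only polynomially many particles need to be stored.

**Proposition 3.2.** Under Assumption 1, Algorithm 1 can be implemented on qubits, with error at most $1/10$ in the final vector, in time polynomial in the input length, $T$, $\beta$ and $N$.

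### 3.2 Control of the Fluctuations

It remains to show that a polynomial $N$ suffices. We expand about the mean field and count excitations, as in the theory of Bose gases (Hepp, 1974; Rodnianski & Schlein, 2009).

**Proposition 3.3.** Let $g(Z)=u(ZZ^*)Z$, $\|Z\|\le R$ and $b=a-\sqrt{N'}Z$. If $1\le L\le N'$, then

$$u(\Gamma)a=\sqrt{N'}\,g(Z)+\mathrm dg_Z(b)+E,$$

where $E$ has operator norm at most $\mathsf pL/\sqrt{N'}$ on vectors with at most $L$ excitations. The linear part of $\mathrm dg_Z$ has operator norm at most $\mathsf p$, and its antilinear part has Frobenius norm at most $\mathsf p$.

By (3), the last bound prevents the vacuum noise of $I_\times$ indices from adding up.

Every real quadratic form on $\mathcal H$ can be written as $Q(\delta)=\delta^*h\delta+\operatorname{Re}\,\delta^\top k\delta$, with $h$ Hermitian and $k$ symmetric. Let $|Q|=\|h\|_{\rm op}+\|k\|$. With $b=a-\sqrt NX_t$, define

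$$\langle Q\rangle_{t,\Psi}=\langle b\Psi,hb\Psi\rangle+\operatorname{Re}\sum_{x,y}k_{xy}\langle\Psi,b_xb_y\Psi\rangle. \tag{4}$$

The following shows that fluctuations evolve by the classical derivative, up to an additive error.

**Proposition 3.4.** Let $L\ge2$ and $N'\ge L^3$. Suppose that $\|\Psi\|\le1$ and that $\Psi$ has at most $L$ excitations about $X_t$. If one iteration maps $\Psi$ to $\Psi'$, then for every $Q$,

$$\langle Q\rangle_{t+1,\Psi'}\le\langle Q\circ J_t\rangle_{t,\Psi}+\mathsf p\,|Q|.$$

### 3.3 Convergence Analysis

#### 3.3.1 With Bounded Sensitivity

**Theorem 3.5.** Let $S_1,\dots,S_D$ be arbitrary. Suppose that Assumption 1 holds and the sensitivity is at most $K$. Given an index $x$ and $\varepsilon\in(0,1)$, a quantum algorithm estimates $(X_T)_x$ to within $\varepsilon$ with probability at least $2/3$. Its running time is polynomial in the input length, $T$, $\beta$, $K$ and $1/\varepsilon$.

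Convexity is not used, and individual iterations may expand distances.

#### 3.3.2 With the Nuclear Norm

Splitting solvers give each unfolding its own variable $Y_j$, subject to $Y_j=X$ (Tomioka et al., 2010; Liu et al., 2013). We measure accuracy in this formulation. Let $F^{\min}$ be the optimal value of (1).

**Definition 2.** $X$ is an *$\varepsilon$-solution* if there are tensors $Y_j$ with

$$\|Y_j-X\|\le\varepsilon\ \text{ for all } j,\qquad f(X)+\sum_j\frac{\lambda_j}D\|(Y_j)_{\langle j\rangle}\|_*\le F^{\min}+\varepsilon.$$

**Theorem 3.6.** Let $\phi$ be the nuclear norm, let $S_1,\dots,S_D$ be arbitrary, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon\le\min_j\lambda_j$. With $\eta=\varepsilon^2/D$ and $T=\lceil D^3/\varepsilon^5\rceil$, the iterate $X_T$ of (2) is an $\varepsilon$-solution. A quantum algorithm estimates any given entry of $X_T$ to within $\varepsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.

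**Remark 3.1.** If every unfolding has a side of length at most $s$, an $\varepsilon$-solution satisfies

$$F(X)\le F^{\min}+\varepsilon\big(1+\sqrt s\max_j\lambda_j\big).$$

When both sides are exponentially long, we prove only the split guarantee.

## 4. Hardness

The following shows that the completion problem can encode any quantum computation.

**Theorem 4.1.** A classical polynomial-time reduction maps a quantum circuit with acceptance probability $p_{\rm acc}$ to a nuclear norm instance of (1), an unobserved index $x$, and inverse-polynomial numbers $\delta,\varepsilon$. The sets $S_j$ are all pairs of modes, the weights are equal, and $\varepsilon\le\min(\lambda_1,\delta/20)$. There is a tensor $X^\star$ with $X^\star_x=\delta p_{\rm acc}$ such that:

1. Among tensors that agree with the observations, $X^\star$ is the unique minimizer of $\sum_j\operatorname{rank}X_{\langle j\rangle}$ and the unique minimizer of $\sum_j\|X_{\langle j\rangle}\|_*$.
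2. Every $\varepsilon$-solution satisfies $|X_x-X^\star_x|\le\delta/10$.

**Corollary 4.2.** Consider a nuclear norm instance with $\lambda_j\ge\varepsilon$, where $\lceil1/\varepsilon\rceil$ is given in unary, together with an index $x$ and a threshold $\tau$. Suppose that either all $\varepsilon$-solutions have $X_x\ge\tau+\varepsilon$, or all have $X_x\le\tau-\varepsilon$. Deciding which case holds is PromiseBQP-complete.

Membership follows from Theorem 3.6. For hardness, take $\tau=\delta/2$ in Theorem 4.1, with $p_{\rm acc}\ge2/3$ or $p_{\rm acc}\le1/3$.

**Remark 4.1.** By part 1, the hardness does not come from the convex relaxation. It applies to any method, including a nonconvex one, that estimates entries of the unique completion of least total rank to inverse-polynomial accuracy.

## 5. Conclusion

We gave a quantum implementation of the PA algorithm for arbitrary unfoldings. It places overlapped nuclear norm completion in quantum polynomial time, with inverse-polynomial weights and accuracy in the split sense, and this problem is complete for that class. For nonconvex penalties, the guarantee covers smoothed steps without momentum and depends on the sensitivity, which we do not bound in general. The results concern worst-case computation and make no claim about sample complexity.

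## A. Proofs

### A.1 Proposition 3.1

Fix $n$. The $C_k$ have finite spectra, so $u$ can be replaced by an interpolating polynomial. Then $V_u$ is a symmetric polynomial in the $C_k$, and commutes with all permutations of row labels. It also commutes with permutations of column labels. Hence it preserves $\mathrm{Sym}^n$. It is unitary because the $C_k$ are Hermitian and $|u|=1$.

Take particle $n$ as the external factor. The gate on $n$ particles is the gate on the first $n-1$ particles times $u(C_n/N')$. The operator $C_n$ sums the swaps of the external row label with those of the other particles, so $C_n/N'=\Gamma$. Thus $aV_u=(I\otimes V_u)u(\Gamma)a$. ∎

### A.2 Proposition 3.2

Let $\hat n$ count the particles in all registers. Only displacements change $\hat n$, and displacing one annihilator by $\alpha$ increases $\|\hat n^{1/2}\Psi\|$ by at most $|\alpha|$. Thus the expectation of $\hat n$ is always at most $N(Tm+R+1)^2$.

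By Markov's inequality, for any inverse-polynomial $\xi$ there is a polynomial $n_0$ such that the component with $\hat n>n_0$ always has norm at most $\xi$. Errors of unitary gates add. It therefore suffices to implement each gate to inverse-polynomial accuracy on at most $n_0$ particles.

Store an occupation basis state as a sorted list of particle labels, each consisting of a register and an index. If the list has length $n$ and label $x$ occurs $n_x$ times, the isometry

$$|\text{list}\rangle\mapsto\sum_x\sqrt{n_x/n}\,|x\rangle\,|\text{list with one } x\text{ removed}\rangle$$

is efficient: prepare the superposition over at most $n$ labels, then reversibly delete one copy. Repeating it converts the list into the corresponding symmetric tensor, and its inverse converts back. The three gates are implemented as follows.

- *Beam splitter.* In tensor form, it is the same explicit rotation of the register label of each particle. For the gradient step, the rotation is controlled on membership of the index in $\Omega$.
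- *Phase gate.* Convert the relevant register to tensor form. Each $C_k$ is a sparse Hermitian matrix with integer eigenvalues of magnitude below $n_0$. Sparse Hamiltonian simulation (Berry et al., 2007) and phase estimation compute the eigenvalue. Apply the phase and uncompute.
- *Displacement by $\alpha$.* It acts on one occupation number. On inputs at most $n_0$, discarding outputs above $n_1$ changes it by at most $(\sqrt{n_0}+|\alpha|)/\sqrt{n_1}$ in operator norm. For polynomial $n_1$, this leaves an explicit matrix of polynomial size, whose nearest isometry can be compiled directly. ∎

### A.3 Proposition 3.3

The function $u-1$ is $C^3$ and supported in $[-2,T+2]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$u(z)=1+\int\hat u(t)e^{itz}\,dt,\qquad\int(1+|t|+t^2)\,|\hat u(t)|\,dt\le\mathsf p.$$

Let $\rho=ZZ^*$. Substituting $a=\sqrt{N'}Z+b$ gives $\Gamma=\rho+\Delta$, with $\Delta=\Delta_1+\Delta_2$ and

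$$(\Delta_1)_{rr'}=\frac1{\sqrt{N'}}\sum_c\big(b_{rc}\bar Z_{r'c}+Z_{rc}b^\dagger_{r'c}\big),\qquad(\Delta_2)_{rr'}=\frac1{N'}\sum_cb^\dagger_{r'c}b_{rc}.$$

The first term of $\sqrt{N'}\Delta_1$ applies $b$ and then contracts the index pair $(r',c)$ with $\bar Z$. This contraction has norm $\|Z\|$. So the term has norm at most $R\sqrt n$ on $n$ excitations, and the second term is its adjoint. On $n$ excitations, $N'\Delta_2$ is unitarily equivalent to a sum of $n$ swaps. Hence, on at most $L+1$ excitations,

$$\|\Delta\|_{\rm op}=O\big(R\sqrt{L/N'}\big),\qquad\|\Delta_2\|_{\rm op}=O(L/N'). \tag{5}$$

Moreover, $\Delta$ adds at most one excitation, and $\rho$ adds none.

Applying Duhamel's formula twice gives

$$e^{it\Gamma}=e^{it\rho}+i\int_0^te^{i(t-s)\rho}\Delta e^{is\rho}ds-\int_0^t\!\!\int_0^se^{i(t-s)\Gamma}\Delta e^{i(s-s')\rho}\Delta e^{is'\rho}ds'ds.$$

In the last term, $\Gamma$ appears only in the leftmost factor, which is unitary. Thus (5) applies to both factors $\Delta$. Integrating against $\hat u$,

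$$u(\Gamma)=u(\rho)+\mathrm du_\rho[\Delta]+E_0,$$

where $\mathrm du_\rho[\Delta]$ is the integrated first-order term, and $E_0$ has norm at most $\mathsf pL/N'$ on at most $L$ excitations.

Apply this to $a\Psi=\sqrt{N'}Z\otimes\Psi+b\Psi$, whose norm is at most $2R\sqrt{N'}\|\Psi\|$. The terms of degree zero and one in $b,b^\dagger$ are $\sqrt{N'}g(Z)$ and $\mathrm dg_Z(b)$, because

$$\mathrm dg_Z\,\delta=u(\rho)\delta+\mathrm du_\rho[\delta Z^*+Z\delta^*]Z.$$

The remaining terms are

$$\sqrt{N'}\,\mathrm du_\rho[\Delta_2](Z\otimes\Psi),\qquad \mathrm du_\rho[\Delta]\,b\Psi,\qquad E_0a\Psi.$$

By (5), each has norm at most $\mathsf pL\|\Psi\|/\sqrt{N'}$.

The bound on the linear part of $\mathrm dg_Z$ follows from its formula. The antilinear part is an integral, of total weight at most $\mathsf p$, of maps $\delta\mapsto Z_1\delta^*Z_2$ with $\|Z_1\|=\|Z_2\|=\|Z\|$. The matrix of each such map has Frobenius norm $\|Z\|^2\le R^2$. ∎

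### A.4 Proposition 3.4

We express all operators at the start of the iteration, and regard $\Psi$ as including the fresh vacuum registers. Let $c$ list their annihilators, and let $d=(b,c)$.

Just before the phase gate, beam $\ell$ has annihilators $\sqrt{N'}Z_t+b_\ell$, where

$$b_\ell=(2D)^{-1/2}(I-\eta P_\Omega)b+(\text{a linear combination of } c).$$

These are components of an orthogonal transformation of $d$. So the excitation number of each beam commutes with that of $d$ and is bounded by it.

The output annihilator is $(2D)^{-1/2}$ times the sum of the beam annihilators. Let $b'$ be this operator minus $\sqrt NX_{t+1}$. Since $(e^{i\theta}+e^{-i\theta})/2=\cos\theta$, Propositions 3.1 and 3.3 give

$$b'=q+E,\qquad q=\widetilde J(d)=Ad+Bd^\dagger,\qquad\widetilde J(\delta,0)=J_t\delta.$$

Here $\|A\|_{\rm op},\|B\|\le\mathsf p$. As $N'\ge L^3$, the operator $E$ has norm at most $\mathsf p/\sqrt L$ on at most $L+1$ excitations of $d$. By (3), both $\|q\Psi\|$ and $\|b'\Psi\|$ are at most $\mathsf p\sqrt L$.

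*Replacing $b'$ by $q$.* The quantity $\langle Q\rangle_{t+1,\Psi'}$ is (4) with $b'$ in place of $b$. Replacing $b'$ by $q$ changes its first term by at most

$$\|h\|_{\rm op}\|E\Psi\|\big(\|q\Psi\|+\|b'\Psi\|\big)\le\mathsf p|Q|.$$

For the second term, write $b'_xb'_y-q_xq_y=b'_xE_y+E_xq_y$. The operators $b'$ satisfy the canonical commutation relations. Moving $b'_x$ to the left vector and using (3) bounds the first contribution by $\|k\|(\|b'\Psi\|+1)\|E\Psi\|$. Since $q\Psi$ has at most $L+1$ excitations, the second contribution is at most $\|k\|(\mathsf p/\sqrt L)\|q\Psi\|$. Both are at most $\mathsf p|Q|$.

*Normal ordering.* In the expression with $q$, move every creation operator to the left of the annihilators. The commutators contribute $\|\Psi\|^2$ times

$$\operatorname{tr}(B^*hB)+\operatorname{Re}\sum_{x,y}k_{xy}(AB^\top)_{xy}.$$

Its magnitude is at most $\|h\|_{\rm op}\|B\|^2+\|k\|\|A\|_{\rm op}\|B\|\le\mathsf p|Q|$. What remains is the normally ordered form of $Q\circ\widetilde J$. Terms containing $c$ or $c^\dagger$ have zero expectation, since $c\Psi=0$. The other terms sum to $\langle Q\circ J_t\rangle_{t,\Psi}$. ∎

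### A.5 Theorem 3.5

**Step 1: quadratic forms.** For $J\delta=A\delta+B\bar\delta$, the commutator with multiplication by $i$ is $[J,i]\delta=-2iB\bar\delta$. Also,

$$[J_{t,s},i]=\sum_{v=s}^{t-1}J_{t,v+1}[J_v,i]J_{v,s}.$$

By Proposition 3.3 and Definition 1, the antilinear part of every $J_{t,s}$ therefore has Frobenius norm at most $\mathsf p$. Its linear part has operator norm at most $K$.

The form $Q(\delta)=\|J\delta\|^2$ has $h=A^*A+B^\top\bar B$, and $k$ is the symmetric part of $2B^*A$. The commutation relations give

$$\langle Q\rangle_{s,\Psi}=\|J(b)\Psi\|^2-\|B\|^2\|\Psi\|^2.$$

Define $Q_s(\delta)=\sum_{t=s}^T\|J_{t,s}\delta\|^2$. It follows that, for $\|\Psi\|\le1$,

$$|Q_s|\le\mathsf p,\qquad\langle Q_s\rangle_{s,\Psi}\ge\|b\Psi\|^2-\mathsf p. \tag{6}$$

Moreover, $Q_s=\|\cdot\|^2+Q_{s+1}\circ J_s$ for $s<T$, so

$$\langle Q_{s+1}\circ J_s\rangle_{s,\Psi}\le\langle Q_s\rangle_{s,\Psi}. \tag{7}$$

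**Step 2: localization.** We use a smooth cutoff in the excitation number, as in Lewin et al. (2015). It is used only in the analysis. Let $\vartheta(n)=\frac\pi2\min(1,n/L)$, and put $\chi=\cos\vartheta(\mathcal N)$ and $\chi'=\sin\vartheta(\mathcal N)$.

Compare $\langle Q_s\rangle_{s,\chi\Psi}+\langle Q_s\rangle_{s,\chi'\Psi}$ with $\langle Q_s\rangle_{s,\Psi}$. The term with $h$ is unchanged, since it commutes with $\mathcal N$. The term with $k$ couples $n$ and $n+2$ excitations with norm at most $(n+2)\|k\|$. This coupling is multiplied by $\cos(\vartheta(n+2)-\vartheta(n))$. The factor equals one for $n\ge L$, and is otherwise within $\pi^2/(2L^2)$ of one. Hence the two quantities differ by at most $10\|k\|$. Applying (6) to $\chi'\Psi$,

$$\langle Q_s\rangle_{s,\chi\Psi}\le\langle Q_s\rangle_{s,\Psi}+\mathsf p. \tag{8}$$

Since $1-\cos\vartheta(n)\le\min(1,n/L)$, we also have

$$\|\Psi-\chi\Psi\|\le\|b\Psi\|/\sqrt L. \tag{9}$$

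**Step 3: iteration.** Let $\Psi_0$ be the vacuum. Obtain $\Psi'_{t+1}$ from $\Psi_t$ by one iteration, and set $\Psi_{t+1}=\chi\Psi'_{t+1}$, with excitations counted about $X_{t+1}$. Every $\Psi_t$ has norm at most one and at most $L$ excitations.

Assume $N'\ge L^3$. Starting from $\langle Q_0\rangle_{0,\Psi_0}=0$, Proposition 3.4, (7) and (8) give $\langle Q_t\rangle_{t,\Psi'_t}\le t\,\mathsf p$. By (6) and (9), each cutoff moves the vector by at most $\mathsf p/\sqrt L$. The iterations are isometries, so $\Psi_T$ is within $T\mathsf p/\sqrt L$ of the true final vector. As $\mathsf p$ does not depend on $L$, a polynomial $L$ makes this at most $1/10$.

**Step 4: readout.** Let $\alpha=\sqrt N((X_T)_x+R+1)\ge\sqrt N$. The measured operator is $n_x=(\alpha+b_x)^\dagger(\alpha+b_x)$. Since $|\sqrt n-\alpha|\le|n-\alpha^2|/\alpha$,

$$\|(\sqrt{n_x}-\alpha)\Psi_T\|\le\sqrt L+\sqrt{L+1}+L/\alpha\le4\sqrt L.$$

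Choose $N=\max(2DL^3,\lceil1600L/\varepsilon^2\rceil)$. The component of $\Psi_T$ with output error above $\varepsilon$ then has norm at most $1/10$. Together with Step 3 and Proposition 3.2, the failure probability is at most $(3/10)^2$. ∎

### A.6 Theorem 3.6

**Convergence.** Let $r_j(X)=\lambda_j\|X_{\langle j\rangle}\|_*$ and

$$\bar r(X)=\min\Big\{\frac1D\sum_j\Big(r_j(Y_j)+\frac{\|Y_j-X\|^2}{2\eta}\Big):\ \frac1D\sum_jY_j=X\Big\}.$$

This function is convex, and $\operatorname{prox}_{\eta\bar r}=\frac1D\sum_j\operatorname{prox}_{\eta r_j}$ (Bauschke et al., 2008). So (2) is the proximal gradient method for $F_\eta=f+\bar r$, and $F_\eta\le F$. Since $\eta\le1$, every $U$ satisfies (Beck & Teboulle, 2009, Lemma 2.3)

$$F_\eta(X_{t+1})\le F_\eta(U)+\frac{\|X_t-U\|^2-\|X_{t+1}-U\|^2}{2\eta}.$$

Taking $U=X_t$ shows that the values do not increase, so $F_\eta(X_T)\le1/2$. A minimizer $U$ of $F$ has $F(U)\le1/2$, and thus $\|U\|\le D/(2\varepsilon)$. Summing over $t$ with this $U$ gives

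$$F_\eta(X_T)\le F^{\min}+\frac{D^3}{8\varepsilon^4T}\le F^{\min}+\varepsilon.$$

The tensors $Y_j$ attaining $\bar r(X_T)$ satisfy $\|Y_j-X_T\|^2\le2\eta DF_\eta(X_T)\le\varepsilon^2$. Hence $X_T$ is an $\varepsilon$-solution.

**Smoothing.** Let $\nu=\eta\lambda_j$ and $\zeta=\varepsilon/(4T^{3/2})$. Soft thresholding multiplies $\sigma$ by $\psi(\sigma^2)$, where $\psi(s)=1-\nu/\sqrt s$ for $s>\nu^2$ and $\psi(s)=0$ otherwise. Rescale a fixed, compactly supported, piecewise polynomial $C^3$ probability density to a density $w$ on $[1,1+\zeta]$. Set

$$\tilde\psi(s)=(1-\zeta)\int\psi(\xi s)w(\xi)\,d\xi.$$

Since $|s\psi'(s)|\le1/2$ almost everywhere, $|\tilde\psi-\psi|\le2\zeta$.

The function $\tilde\psi$ vanishes for $s\le\nu^2/2$. For larger $s$, substituting $v=\xi s$ moves the derivatives onto $w$, and gives $|\tilde\psi^{(k)}|=O((\zeta\nu^2)^{-k})$ for $k\le3$. As $0\le\tilde\psi\le1-\zeta$, the function $\theta_j=\arccos\tilde\psi$ satisfies Assumption 1 with $\beta$ polynomial in $D$ and $1/\varepsilon$.

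The smoothed map is $1-\zeta$ times an average of soft thresholding maps with thresholds $\nu/\sqrt\xi$. These are proximal maps of convex functions, so they are nonexpansive on complex matrices. Hence we may take $K=1$.

Smoothing changes one iteration by at most $2\zeta R$, and the exact iteration is nonexpansive. After $T$ iterations, the two trajectories differ by at most $2\zeta T^{3/2}=\varepsilon/2$. Now apply Theorem 3.5 with accuracy $\varepsilon/2$. ∎

### A.7 Theorem 4.1

Step 1 is a version of the standard history-state construction (Kitaev et al., 2002; Aharonov et al., 2009). The later steps enforce its constraints by observations.

**Step 1: a history tensor.** We may assume that the circuit starts from the zero string and uses real rational gates on at most two qubits (Shi, 2003). Copy its answer to a fresh flag qubit with a CNOT, and undo the circuit. The string in which only the flag is one then has amplitude $p_{\rm acc}$.

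Place the $M\ge5$ qubits on a line. After inserting swaps and identities, the gates $U_0,\dots,U_{n-1}$ follow a walk $w_0,\dots,w_n$. That is, $|w_{t+1}-w_t|=1$ and $U_t$ acts on these two qubits. Begin with $M-1$ identity gates, with $w_t=t+1$ for $t<M$.

A *plain symbol* of mode $d$ consists of a bit and a marker. The marker is either a time $t$ with $w_t=d$, or an arrow to a neighbor of $d$. A marker pattern is *legal* if exactly one arrow runs between each two adjacent modes. A legal pattern has $M-1$ arrows, so exactly one mode holds a time, and all arrows point towards it. Thus legal patterns correspond to the times $0,\dots,n$.

Impose the following constraints on tensors with plain indices.

- For each adjacent pair, the tensor vanishes unless exactly one arrow runs between the two modes.
- For each $t<n$, consider modes $w_t,w_{t+1}$. The slice where their markers agree with pattern $t+1$ equals $U_t$ applied to the slice where they agree with pattern $t$.
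- For each $t<M$, the tensor vanishes where mode $t+1$ has time $t$ and bit one.

Each constraint is the kernel of an operator on an adjacent pair. Its norm is at most two for the second kind, and at most one otherwise. Assign each constraint to such a pair. Let $\Pi_j$ be the rational orthogonal projector onto the common kernel for $S_j$, with $\Pi_j=I$ for nonadjacent pairs.

Let $H$ have slice $U_{t-1}\cdots U_0e_0$ at pattern $t$, and vanish on illegal patterns. It satisfies all constraints. Let $x_0$ be the zero string at time $0$, and $x$ the flagged string at time $n$. Then $H_{x_0}=1$, $H_x=p_{\rm acc}$ and $\|H\|=\sqrt{n+1}$.

We claim that every plain tensor $Z$ with $Z_{x_0}=0$ satisfies

$$\nu:=\sum_j\|(I-\Pi_j)Z_{\langle j\rangle}\|\ge\gamma\|Z\|,\qquad\gamma^{-1}=M+(n+1)(M^2+2n). \tag{10}$$

Indeed, the illegal part of $Z$ has norm at most $M\nu$. Its legal slices satisfy $\|z_{t+1}-U_tz_t\|\le2\nu$. For $t<M$, the part of $z_0$ with bit $t+1$ equal to one therefore has norm at most $(2t+1)\nu$. As $Z_{x_0}=0$, summing gives $\|z_0\|\le M^2\nu$. Thus $\|z_t\|\le(M^2+2n)\nu$, which proves (10).

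**Step 2: observations.** For every $j$ and every plain row index $v$ of unfolding $j$, add a new symbol $(j,v)$, called a *tag*, to every mode. A *$j$-anchor* is an index with a plain pair $v'$ on $S_j$ and one tag $(j,v)$ on all other modes. Define $X^\star$ to be $(\Pi_j)_{v'v}$ at this anchor, $\delta_0H$ on plain indices, and zero elsewhere. Here

$$\delta_0=\frac{\gamma}{4D(n+1)}.$$

Observe $x_0$. In every unfolding, also observe all entries of each column that contains an anchor. There are polynomially many observations. Since $M\ge5$, each such column index contains a tag. So $x_0$ is the only observed plain index.

Let $X$ agree with the observations, and let $Y$ be its plain part. The matrix $X_{\langle j\rangle}$ has two blocks with disjoint rows and disjoint columns.

- The first uses the plain rows, the columns of $j$-anchors, and the plain columns. It equals $[\Pi_j,\,Y_{\langle j\rangle}]$.
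- The second uses the rows containing a tag and the columns of $l$-anchors with $l\ne j$. It is fully observed.

The matrix $X^\star_{\langle j\rangle}$ vanishes outside these blocks, because $S_j\not\subset S_l$ for $l\ne j$.

**Step 3: ranks.** The columns of $H_{\langle j\rangle}$ lie in the range of $\Pi_j$. Hence the fully observed columns span the column space of $X^\star_{\langle j\rangle}$, and $X^\star$ minimizes every rank.

Suppose $X$ has the same total rank. Then it has the same column spaces. Restricting to plain rows gives $(I-\Pi_j)Y_{\langle j\rangle}=0$, so $Y=\delta_0H$ by (10).

Now suppose $X_y\ne0$, where $y_d$ is a tag $(l,v)$. For each $d'\ne d$, the row $(y_d,y_{d'})$ must be nonzero in the corresponding unfolding of $X^\star$. So it agrees with an anchor carrying that tag. This forces $y$ to be plain on $S_l$ and equal to $(l,v)$ elsewhere. Thus $y$ is an anchor, and is observed. Hence $X=X^\star$.

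**Step 4: nuclear norms.** Let $\mathcal R(X)=\sum_j\|X_{\langle j\rangle}\|_*$ and $Z=Y-\delta_0H$. Fix $j$, and put

$$G=[\Pi_j,\,\delta_0H_{\langle j\rangle}],\qquad E=[0,\,Z_{\langle j\rangle}].$$

In the compact SVD $G=U\Sigma V^\top$, we have $UU^\top=\Pi_j$ and $\Sigma\succeq I$. Therefore

$$\|EV\|_*=\|\delta_0Z_{\langle j\rangle}H_{\langle j\rangle}^\top U\Sigma^{-1}\|_*\le\delta_0\|H\|\|Z\|.$$

The subgradient inequality for the nuclear norm gives

$$\begin{aligned}\|G+E\|_*-\|G\|_*&\ge\operatorname{tr}(U^\top EV)+\|(I-\Pi_j)E(I-VV^\top)\|_*\\&\ge\|(I-\Pi_j)Z_{\langle j\rangle}\|-2\delta_0\|H\|\|Z\|.\end{aligned}$$

The nuclear norm of $X_{\langle j\rangle}$ is at least the sum of those of its two blocks, with equality for $X^\star$. Summing over $j$ and using (10),

$$\mathcal R(X)-\mathcal R(X^\star)\ge\tfrac\gamma2\|Y-\delta_0H\|. \tag{11}$$

Suppose $\mathcal R(X)=\mathcal R(X^\star)$. Then $Y=\delta_0H$, and the block inequality is tight for every $j$. Deleting a nonzero column strictly decreases the nuclear norm, so all columns outside the two blocks vanish. For any index with a tag, choose a pair $S_j$ that avoids a tagged mode. The column of this index is either observed or outside both blocks. Hence $X=X^\star$.

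**Step 5: approximate solutions.** Divide all data and $X^\star$ by $m$, and set $\delta=\delta_0/m$. Then $\|P_\Omega O\|\le1$, and (11) holds with $\delta$ in place of $\delta_0$. Let $\Lambda=D\max_dI_d$, which is a Lipschitz constant of $\mathcal R$. Choose

$$\lambda=\frac{\gamma\delta}{60\Lambda^2},\qquad\lambda_j=D\lambda,\qquad\varepsilon=\lambda^2.$$

By Remark 3.1, an $\varepsilon$-solution $X$ satisfies $F(X)\le\lambda\mathcal R(X^\star)+2\varepsilon$. Let $X'$ be $X$ with its observed entries replaced by the data, and let $e=\|X'-X\|$. Since $F(X)=e^2/2+\lambda\mathcal R(X)$,

$$\mathcal R(X')\le\mathcal R(X)+\Lambda e\le\frac{F(X)}\lambda+\frac{\lambda\Lambda^2}2\le\mathcal R(X^\star)+3\lambda\Lambda^2.$$

The index $x$ is plain and unobserved. So (11) gives $|X_x-X_x^\star|\le6\lambda\Lambda^2/\gamma=\delta/10$. ∎
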